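# SLOW EQUILIBRIUM OF SGD INSIDE A SINGLE BASIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Wang and Wang (2024) proved that the SDE model of SGD on a scale-invariant loss, with learning rate $\eta$ and weight decay $\lambda$, mixes inside each basin in time $\tilde O(1/\eta\lambda)$ and stays there until time $e^{c/\sqrt{\eta\lambda}}$. They assume a $C^4$ loss with nondegenerate critical manifolds. We show that a failure of nondegeneracy at four points of the unit sphere can use up almost all of this exponent. For every dimension $d\ge6$ we construct a $C^4$ loss with four such points, one basin and no saddle, on which mixing takes time $\exp\big((\eta\lambda)^{-1/2}/\mathrm{polylog}\big)$. This holds for every elliptic noise satisfying a generic anisotropy condition at the four points. Along a sequence $\eta\lambda\to0$, the polylogarithm can be replaced by any prescribed divergent function, which is optimal for smooth noise of constant trace. With isotropic noise, the same loss mixes in polynomial time. For $d\ge4$ we also obtain superpolynomial mixing times for a $C^\infty$ loss whose minimizers form a great circle.

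## 1 INTRODUCTION

A normalized network computes the same function at the parameters $X$ and $cX$ for $c>0$. Its batch losses $L_1,\dots,L_K$ and their mean $L$ are therefore scale-invariant functions on $\mathbb R^d\setminus\{0\}$. SGD with learning rate $\eta$ and weight decay $\lambda$ is commonly modelled by

$$dX_t=-\eta\nabla L(X_t)\,dt-\eta\lambda X_t\,dt-\eta\,\sigma(X_t)\,dB_t,\qquad \sigma=K^{-1/2}(\nabla L_k-\nabla L)_{k=1}^K. \tag{1}$$

Li et al. (2020) made the following prediction, which we state informally.

**Conjecture 1.1 (Fast Equilibrium).** *Under (1), the distribution of the network output reaches an equilibrium in time $O(1/\eta\lambda)$.*

Wang & Wang (2022) treated isolated minima, and Li et al. (2022b) treated one analytic manifold of minima. Li et al. (2024, Theorem 2.4) dispensed with both restrictions. Under Assumption 1.2 below, for most initial points, they show that the law of the trajectory is close to a measure depending only on the initial basin, from time $\tilde O(1/\eta\lambda)$ until time $e^{c/\sqrt{\eta\lambda}}$.

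Their remaining hypothesis on the landscape is nondegeneracy of the critical manifolds. They motivate it by the possibility of long delays at saddles. One might therefore hope that a few degenerate *minimizers* would cost at most a polynomial factor, since moving along the minimizers requires no climbing. We show that this is true for isotropic noise and false for generic noise. In the latter case, crossing one basin can take almost as long as leaving it.

### 1.1 NOTATIONS AND ASSUMPTIONS

Write $\varepsilon=\sqrt{\eta\lambda}$, $n=d-1$ and $\bar X=X/|X|\in\mathbb S^n$. Let $\Gamma_1$ be the set of local minimizers of $L$ on $\mathbb S^n$, and let $\Sigma=\sigma\sigma^\top$. Limits are taken as $\varepsilon\to0$, uniformly in the regime

$$\eta\le C_*\lambda,\qquad \lambda\le C_*,\qquad C_*^{-1}\le|X_0|\le C_*,$$

where $C_*$ is fixed. The letters $c,C$ denote positive constants independent of $\varepsilon$.

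**Assumption 1.2 (Li et al., 2024).**

**(i)** *The batch losses are scale-invariant.*

**(ii)** *They are $C^4$, the critical set of $L$ is a $C^2$ submanifold, and the rank of $\nabla^2L$ along it equals its codimension.*

**(iii)** *The projections of the noise vectors span the tangent spaces of $\Gamma_1$.*

We write $L_k=L+f_k$ and call the scale-invariant $C^4$ functions $f_k$, which sum to zero, the *noise*. Decompose $X=(X^1,X^2,Y)$ with $Y\in\mathbb R^{d-2}$, and put

$$P=\{(\pm1,0,0),\ (0,\pm1,0)\}\subset\mathbb S^n.$$

**Definition 1.3.** *The noise is* elliptic *if $\Sigma$ is positive definite on every tangent space of $\mathbb S^n$. It is* isotropic *if $\Sigma$ is one fixed positive multiple of the identity on these spaces. It is* anisotropic at $P$ *if, at each point of $P$, the $Y$-block of $\Sigma$ is not a multiple of the identity.*

**Definition 1.4.** *A scale-invariant loss $L\ge0$ is* regular off $P$ *if the following hold on $\mathbb S^n$. Its zero set is a Jordan curve containing $P$. Its only other critical points are the global maximizers $\{X^1=X^2=0\}$. The manifold and rank conditions of Assumption 1.2(ii) hold at every critical point outside $P$.*

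Such a loss has a single basin and no saddle.

**Remark 1.5.** Ellipticity implies Assumption 1.2(iii) at every nondegenerate minimizer. Anisotropy at $P$ is an open and dense condition on $\Sigma$ when $d\ge4$. Every smooth positive definite field on $T\mathbb S^n$ is the covariance of some noise. Indeed, the embedding theorem of Nash (1956) writes it as $\sum_{i\le N}\nabla g_i\nabla g_i^\top$, and we take the $2N$ functions $\pm\sqrt N g_i$. In particular, there are noises of constant trace that are anisotropic at $P$ and arbitrarily close to isotropic.

### 1.2 BARRIERS WITHOUT HEIGHT

Consider a valley with a level floor. As we move along it, let the cross-section stiffen in a direction of strong noise, rotate, and then relax in a direction of weak noise. The cross-section returns to its original shape, but the noise produces a net backward drift. We call such a stretch a *pump*. Each pump lowers the probability of passage by a constant factor.

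The effective temperature of (1) is of order $\varepsilon$, and a $C^r$ function can oscillate by $\varepsilon$ over a length $\varepsilon^{1/r}$. A ball therefore has room for about $\varepsilon^{-n/r}$ pumps, which exceeds $1/\varepsilon$ when $n>r$. We connect the pumps in series along a folded curve of minimizers. The difficulty is that the trajectory can jump between nearby strands, so averaging along the curve is not valid over the times in question. We use self-similar walls, and one supermartingale that controls the pumps and the jumps at all scales.

Several ingredients have precedents. Transport driven by nonuniform noise goes back to Büttiker (1987) and Landauer (1988). Movilla Miangolarra et al. (2021) extract work from anisotropic noise by cycling a quadratic potential in time, and our pump is a spatial version of such a cycle. The drift along a manifold of minimizers comes from Katzenberger (1991) and Li et al. (2022a), and the latter also give an example of noise-driven circulation. The folding is inspired by the critical arc of Whitney (1935).

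Recent work on singular minima of Langevin dynamics includes Larsson (2026) and Wang & Zhu (2026). Azizian et al. (2024) allow general nondegenerate noise and compare different critical components at the exponential scale. We know of no earlier superpolynomial lower bound for mixing inside a connected set of minimizers, for a fixed $C^4$ loss and elliptic noise.

## 2 STATEMENT OF MAIN RESULTS

### 2.1 PRELIMINARIES ON THE SDE MODEL

Let $h_t=\eta/|X_t|^2$ and $\gamma_t=h_t^{-2}$. By Itô's formula (Li et al., 2020, Theorem 5.1),

$$\dot\gamma_t=-4\varepsilon^2\gamma_t+2\operatorname{Tr}\Sigma(\bar X_t), \tag{2}$$

and a scale-invariant function $F(X_t)$ has drift

$$\big(-h_t\nabla L\cdot\nabla F+\tfrac12h_t^2\,\Sigma:\nabla^2F\big)(\bar X_t). \tag{3}$$

Here $A:B=\operatorname{Tr}(AB)$. Since $\gamma_0\ge c\varepsilon^{-2}$, equation (2) gives, for elliptic noise,

$$h_t\le C_0\varepsilon\qquad\text{for all }t\ge0. \tag{4}$$

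The following version of Proposition 4.2 of Li et al. (2024) needs no rank condition.

**Lemma 2.1.** *Let the noise be elliptic and let $l_1<l_0$. Let $\mathcal U$ be a component of $\{L<l_0\}\cap\mathbb S^n$ such that $\nabla L\ne0$ on $\overline{\mathcal U}\cap\{L\ge l_1\}$. If $\bar X_0\in\mathcal U\cap\{L\le l_1\}$, then $\bar X_t$ stays in $\mathcal U$ until time $e^{c/\varepsilon}$ with probability tending to one.*

*Proof.* By (3) and (4), the drift of $\Psi=e^{\kappa L/\varepsilon}$ is at most
$$(\kappa h_t/\varepsilon)\,\Psi\,\big(-(1-C\kappa)|\nabla L|^2+C\varepsilon\big).$$
For small fixed $\kappa$, this is negative in $\mathcal U\cap\{L\ge l_1\}$ and at most $Ce^{\kappa l_1/\varepsilon}$ elsewhere in $\mathcal U$. Optional stopping bounds the probability of exit by time $t$ by $(1+Ct)e^{-\kappa(l_0-l_1)/\varepsilon}$. ∎

### 2.2 MAIN RESULTS

**Definition 2.2.** *Trajectories are* separated until $T(\varepsilon)$ *if there are nonempty open sets $O_\pm\subset\mathbb S^n$, independent of $\varepsilon$ and meeting $\Gamma_1$, such that uniformly over $\bar X_0\in O_\pm$,*
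$$\mathbb P\big(\pm(\bar X^1_t+\bar X^2_t)\ge0.9\ \text{ for all }t\le T(\varepsilon)\big)\to1.$$

Separation keeps the two laws at total variation distance $1-o(1)$, and at bounded Lipschitz distance at least $1$. Hence no single measure describes the basin before time $T(\varepsilon)$, even after a set of initial directions of small volume is discarded.

In the next two theorems, $\varphi$ is any prescribed positive function with $\varphi(\varepsilon)\to0$ as $\varepsilon\to0$.

**Theorem 2.3.** *Let $d\ge4$ and $r\ge4$ be integers, and let $0<\alpha\le1$ satisfy $\alpha<(d-1)/r$. There is a $C^r$ loss, regular off $P$, such that for every elliptic noise anisotropic at $P$:*

**(a)** *trajectories are separated until $\exp\big(\varepsilon^{-\alpha}/\log^{2r+17}(1/\varepsilon)\big)$;*

**(b)** *along a sequence $\varepsilon\to0$, they are separated until $\exp\big(\varphi(\varepsilon)\varepsilon^{-\alpha}\big)$.*

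*If $\alpha<1/r$, then $\Gamma_1$ can be taken to be a great circle.*

For $C^4$ losses in dimension $d\ge6$, we may take $\alpha=1$.

**Theorem 2.4.** *Let $d\ge4$. There is a $C^\infty$ loss, regular off $P$ and with $\Gamma_1$ a great circle, such that for every elliptic noise anisotropic at $P$, trajectories are separated until $\exp(\varepsilon^{-\varphi(\varepsilon)})$.*

This time is superpolynomial if, for example, $\varphi(\varepsilon)=|\log\varepsilon|^{-1/2}$. Here the critical set is an analytic manifold, and the only part of Assumption 1.2(ii) that fails is the rank of the Hessian at four points.

The next theorem gives upper bounds.

**Theorem 2.5.** *Let $L$ be scale-invariant and $C^4$. Let the noise be smooth and elliptic, with $\operatorname{Tr}\Sigma$ constant on $\mathbb S^n$. For two initial points of equal norm, let $\Delta_t$ be the total variation distance between the two laws of $\bar X_t$.*

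**(a)** *Let $\Gamma'\subset\mathbb S^n$ be a compact connected set of local minimizers, isolated from the other critical points. Suppose it is a $C^2$ submanifold outside finitely many points. Then $\Gamma'$ has a neighborhood such that, for every $\delta>0$, $\sup_{t\ge e^{\delta/\varepsilon}}\Delta_t\to0$ uniformly over initial directions in it.*

**(b)** *If the noise is isotropic and $\Gamma_1$ is connected, then $\sup_{t\ge(\eta\lambda)^{-2d-1}}\Delta_t\to0$ uniformly over all initial directions.*

Thus, for $C^4$ losses with finitely many degenerate minimizers and noise as in (a), mixing within a basin takes time $e^{o(1/\sqrt{\eta\lambda})}$. By Theorem 2.3(b) and Remark 1.5, **no rate in this $o(\cdot)$ holds over the class when $d\ge6$**. Part (b) applies to the losses of Theorems 2.3 and 2.4, so their slowness is caused by the anisotropy, however weak.

Theorem 2.5 uses classical methods and is proved in Appendix B.

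## 3 CONSTRUCTION OF A BARRIER

In this section $n\ge3$ and $z=(x,y)\in\mathbb R\times\mathbb R^{n-1}$. Let $\mathbb B$ be the closed unit ball, and put
$$Q(z)=\tfrac12|y|^2,\qquad Z_R=[-4,4]\times\{|y|\le R\}.$$
A *$\tau$-process for a function $\Lambda$* is an Itô process

$$dz_s=\big(-\nabla\Lambda(z_s)+h_sb_s\big)ds+\sqrt{h_s}\,a_s\,dB_s,\qquad 0<h_s\le\tau, \tag{5}$$

with progressively measurable coefficients. Write $A_s=a_sa_s^\top$.

We use the following scaling rule. Suppose $\Lambda(z)=\mu\tilde\Lambda(\zeta)$, where $\zeta=(z-z_0)/\theta$. On the clock $\mu\theta^{-2}s$, the process $\zeta$ satisfies (5) for $\tilde\Lambda$, with

$$(h,b,A)\ \text{ replaced by }\ (h/\mu,\ \theta b,\ A). \tag{6}$$

A *class* is a compact set of symmetric matrices of the form
$$\mathcal A=\{A:\ k^{-1}I\preceq A\preceq kI,\ \ v_1^\top Av_1-v_2^\top Av_2\ge k^{-1}\},$$
where $k\in\mathbb N$ and $v_1,v_2$ are orthonormal vectors in the $y$-space.

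**Proposition 3.1.** *Fix a class $\mathcal A$, an integer $r\ge4$, and $0<\alpha\le1$ with $\alpha<n/r$. There are an integer $M\ge17$, a number $\delta\in(0,1/10)$, and smooth functions $\Lambda_D\ge0$ for $D\ge1$, with the following properties. Put $\mu=M^{-1/\alpha}$.*

**(i)** *$\Lambda_D=Q$ outside a compact subset of the interior of $\mathbb B$. Its critical set is its zero set. This set is a smoothly embedded line, along which the Hessian has rank $n-1$. If $\alpha<1/r$, it is the $x$-axis.*

**(ii)** *$\|\Lambda_D-Q\|_{C^r}\le1/\delta$.*

**(iii)** *Let $A\in\mathcal A$, $R\ge1/\delta$ and $\tau\le\delta\mu^DR^{-4}$. Let $g$ be smooth, nondecreasing and zero on $[0,3]$. Start a $\tau$-process for $\Lambda_D+g(|y|)$ at $x=-3$, $|y|\le R/2$, and stop it on $\partial Z_R$. Assume $|b_s|\le\delta$ and $\|A_s\|\le R$ throughout, and $\|A_s-A\|\le\delta$ whenever $z_s\in Z_2$. Then the probability that it stops before time $1$, or stops at a point with $x\ne-4$, is at most $\delta^{-1}\exp(-\delta M^D)$.*

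The strength $M^D$ of the barrier grows with $D$, while its $C^r$ norm stays bounded. We construct $\Lambda_D$ in three steps.

**The pump.** Choose a smooth function $q(x)\in[1,3/2]$ and a smooth unit vector $e(x)\in\mathbb R^{n-1}$, with $q=1$ for $|x|\ge1/2$. As $x$ increases, they perform the following cycle $J$ times:

1. With $e=v_1$, raise $q$ from $1$ to $3/2$.
2. Turn $e$ to $v_2$.
3. Lower $q$ to $1$.
4. Turn $e$ back to $v_1$.

The integer $J$ is fixed in Lemma 3.2. Take a smooth cutoff $0\le\chi\le1$, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$, with $|t\chi'(t)|\le2$. Set
$$Q_J=Q+\tfrac12\chi(|y|)\,(q(x)-1)\,\langle e(x),y\rangle^2.$$
Then $y\cdot\nabla_yQ_J\ge|y|^2/2$, so $Q_J$ has no critical point off the axis.

**The cell.** Let $\theta_0=1/(30M)$. Place $2M+1$ disjoint closed balls of radius $2\theta_0$ in $\{|x|\le1/4\}$, with centers on the axis. Since $\mu\le1/17$, there is a smooth $f$ with $f'>0$ on $(0,\infty)$ such that
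$$f(t)=\mu t^2/(2\theta_0^2)\ \text{ for }t\le2\theta_0,\qquad f(t)=t^2/2\ \text{ for }t\ge1/2.$$
Form $(1-\chi_0(x))Q+\chi_0(x)f(|y|)$, where the cutoff $\chi_0$ equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. This function has positive radial derivative in $y$ off the axis.

If $\alpha<1/r$, put $\theta=\theta_0$ and take $M$ so large that $\mu\le\theta^r$.

Otherwise put $\theta=\mu^{1/r}$. Then $\theta^{-n}=M^{n/(\alpha r)}$ with $n/(\alpha r)>1$. So for large $M$, the interior of $\mathbb B$ contains $2M+1$ disjoint closed balls of radius $2\theta$. Transport the function by a diffeomorphism, compactly supported in the interior of $\mathbb B$, that maps the old balls to the new ones by translations and positive dilations. To obtain this diffeomorphism, shrink the balls, move them one at a time along paths avoiding the others, and expand them.

In both cases, the function equals $\mu Q(\zeta)$ for $|\zeta|\le2$ in the local coordinate $\zeta=(z-\text{center})/\theta$ of each ball. The zero curve traverses the balls in order, each in the positive $x$-direction. In the first, third, fifth and subsequent odd balls, replace $\mu Q(\zeta)$ by $\mu Q_J(\zeta)$. This defines $\Lambda_1$. In the remaining $M$ balls, call the sets $\{|\zeta|\le1\}$ the *children* $\mathbb B_1,\dots,\mathbb B_M$, with coordinates $\zeta_i=(x_i,y_i)$.

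**The iteration.** With $\Lambda_0=Q$, set

$$\Lambda_D=\Lambda_1\ \text{ outside the children},\qquad \Lambda_D=\mu\Lambda_{D-1}(\zeta_i)\ \text{ in }\mathbb B_i. \tag{7}$$

Property (i) follows by induction. Each substitution multiplies derivatives of order $k\le r$ by $\mu\theta^{-k}\le1$, which gives (ii).

We now compute the effect of the pumps. Let $\mathcal C$ be the zero curve of $\Lambda_1$. The limit map $\Phi$ of the gradient flow of a smooth function is $C^2$ near a nondegenerate manifold of minima (Falconer, 1983; Arora et al., 2022, Lemma B.15). We use it near $\mathcal C$. Put $u_0(x)=-e^{-x}$, which is increasing and strictly concave.

**Lemma 3.2.** *If $J$ is large, then for every $A\in\mathcal A$ there is an increasing $C^2$ function $u$ on $\mathcal C$ such that $A:\nabla^2(u\circ\Phi)<0$ on $\mathcal C$. Moreover, for some constants $c_i$ and $N_1\ge M$:*

- *$u=u_0(x)$ near the half-axis $x\le-1$;*
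- *$u=c_i+u_0(x_i)$ near $\mathcal C\cap\mathbb B_i$;*
- *$u=N_1+u_0(x)$ near the half-axis $x\ge1$.*

*Proof.* Parametrize $\mathcal C$ by arclength. By the chain rule, $A:\nabla^2(u\circ\Phi)$ is a linear combination of $u''$ and $u'$, with continuous coefficients and positive leading coefficient. It is therefore a positive multiple of $(e^{-G}u')'$ for a $C^1$ function $G$.

Near the axis of a pump, the loss is $\frac12y^\top H(x)y$ with $H=I+(q-1)ee^\top$. The function $U=u\circ\Phi$ satisfies $\nabla Q_J\cdot\nabla U=0$. The first-order terms in $y$ give $\nabla_yU=0$ on the axis. The second-order terms give $\nabla_y^2U=-u'\Pi$, where $H\Pi+\Pi H=H'$. Explicitly,
$$\Pi=\frac{q'}{2q}\,ee^\top+\frac{q-1}{q+1}\,(e'e^\top+ee'^\top).$$
With $\beta=e^\top Ae$, we obtain
$$A:\nabla^2U=A_{xx}u''-\Big(\frac{q'}{2q}\beta+\frac{q-1}{q+1}\beta'\Big)u'.$$
One cycle therefore increases $G$ by

$$\frac{v_1^\top Av_1-v_2^\top Av_2}{A_{xx}}\Big(\frac12\log\frac32-\frac15\Big). \tag{8}$$

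This is positive, uniformly on $\mathcal A$. It is unchanged by dilating space or multiplying the loss by a constant.

The children cut $\mathcal C\cap\mathbb B$ into $M+1$ remaining arcs, which we call *pipes*. Each pipe contains one pump. The variation of $G$ outside the pumps does not depend on $J$ and is bounded on $\mathcal A$.

Near the two ends of a pipe, the statement prescribes $u'$, and there $e^{-G}u'$ is positive with negative derivative. By (8), for large $J$ its prescribed value at the end is smaller than its value at the start. Interpolate by a positive $C^1$ function with negative derivative, and integrate to obtain $u$.

Finally, $u$ increases by $u_0(1)-u_0(-1)>2$ across each child. Hence $N_1\ge2(M-1)\ge M$. ∎

Appendix A extends $u$ to a supermartingale at all scales and proves (iii).

## 4 REMOVAL OF NONDEGENERACY AT FOUR POINTS

We insert barriers along sequences converging to the points of $P$. Enumerate classes $\mathcal A_0,\mathcal A_1,\dots$ that together cover all positive definite matrices with nonscalar $y$-block. For this it suffices to take $(v_1,v_2)$ in a countable dense set.

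Write each integer $j\ge10$ as $j=2^p(2m+1)$. *Site* $j$ uses Proposition 3.1 for the class $\mathcal A_p$, with parameters $r_j,\alpha_j$. Denote the resulting constants by $M_j,\mu_j,\delta_j$. The site is tuned to a target value $\varepsilon_m>0$. We choose $r_j,\alpha_j,\varepsilon_m$ at the end of the section. Put
$$\rho_j=\frac1{100j^2},\qquad \beta_j=\delta_j\rho_j^{\,r_j+1},\qquad w_j=\delta_j^2\rho_j^{\,r_j+8}.$$
Let $D_j$ be the largest $D\ge1$ with $w_j\mu_j^D\ge\varepsilon_m$, or $1$ if there is none. Let $\Lambda^{(j)}$ be the corresponding barrier. Whenever $\mu_jw_j\ge\varepsilon_m$, maximality gives

$$M_j^{D_j}=\mu_j^{-\alpha_jD_j}\ge\mu_jw_j\,\varepsilon_m^{-\alpha_j}. \tag{9}$$

At $(\pm1,0,0)$ use the stereographic chart $z=2(X^2,Y)/(1\pm X^1)$. At the other two points of $P$, exchange $X^1$ and $X^2$. In each chart, the base loss $L_\circ=|Y|^2/2$ equals $Q(z)/(1+|z|^2/4)^2$. The four patches $\{|z|\le1/2\}$ are disjoint.

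Take a smooth partition of unity $(\chi_j)_{j\ge10}$ on $(0,\infty)$, with $\chi_j=1$ within $5\rho_j$ of $1/j$. We require that only consecutive supports overlap and that $|\chi_j^{(k)}|\le C_k\rho_j^{-k}$. Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. With $\Xi(t)=e^{-1/t^2}/10$, define
$$F(z)=\Xi(|y|)+\sum_j\chi_j(|x|)\big[\beta_jQ(z)-\Xi(|y|)\,\vartheta(|y|/\rho_j)\big],$$
where the sum is zero at $x=0$.

Let $\chi_*(|z|)$ be a smooth nonincreasing cutoff, equal to $1$ for $|z|\le1/4$ and to $0$ for $|z|\ge1/2$. With $z_j=(-1/j,0)$, set in each patch

$$L=\chi_*F+(1-\chi_*)L_\circ+\sum_j\sum_\pm\beta_j\rho_j^2\,(\Lambda^{(j)}-Q)\Big(\frac{\pm z-z_j}{\rho_j}\Big). \tag{10}$$

Set $L=L_\circ$ elsewhere on the sphere, and extend by scale invariance.

**Proposition 4.1.** *The loss $L$ is regular off $P$. It is $C^k$ whenever $r_j\ge k$ for all large $j$. If $\alpha_j<1/r_j$ for all $j$, then $\Gamma_1=\{Y=0\}$.*

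*Proof.* Let $k\le r_j$. The $j$-th term in the sum for $F$ has $C^k$ norm $O(\rho_j)$, since $\Xi$ vanishes to infinite order at $0$. By Proposition 3.1(ii), each $j$-th insertion in (10) has $C^k$ norm at most $\rho_j^3$. These sums therefore extend across $x=0$ as $C^k$ functions, with vanishing derivatives there.

For $x\ne0$, $F$ is a convex combination of the functions $\beta_jQ+\Xi\cdot(1-\vartheta(|y|/\rho_j))$. At $x=0$ it equals $\Xi$. Thus $y\cdot\nabla_yF>0$ for $y\ne0$. The same holds for $L_\circ$ on the patch, where also $F\le|y|^2/5\le L_\circ$. Since $\chi_*$ is nonincreasing, the same radial inequality holds for $\chi_*F+(1-\chi_*)L_\circ$. The normal Hessian of this function is positive definite on the axis for $x\ne0$.

Each insertion replaces a rescaled copy of $Q$ by a rescaled barrier, and the diameters of these disjoint insertions tend to zero. Proposition 3.1(i) gives the remaining claims. ∎

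**Proposition 4.2.** *Suppose that, for each fixed $p$, we have $j\delta_j\to\infty$ as $m\to\infty$, and $\mu_jw_j\ge\varepsilon_m$ for large $m$. Let the noise be elliptic and anisotropic at $P$. There are sets $O_\pm$ as in Definition 2.2 and indices $p_1,\dots,p_4$ with the following property. For large $m$, $\varepsilon\le\varepsilon_m$ and $T\le e^{c/\varepsilon}$, the event in Definition 2.2 fails with probability at most*

$$o(1)+8(T+1)\max_{j=2^{p_i}(2m+1),\ i\le4}\ \delta_j^{-1}\exp\big(-\delta_j\mu_jw_j\,\varepsilon_m^{-\alpha_j}\big). \tag{11}$$

*Proof.* Choose $l_0>0$ such that $\{L\le l_0\}\subset\{|Y|<1/20\}$. Let $O_\pm$ be small neighborhoods of $\pm(1,1,0)/\sqrt2$ inside $\{L<l_0/2\}$. By Lemma 2.1, outside an event of probability $o(1)$, the direction stays in the tube $|Y|<1/20$ until time $T$. It then suffices to show that neither $\bar X^1$ nor $\bar X^2$ vanishes.

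Stereographic projection is conformal. By (3), on the clock $ds=h_t(1+|z|^2/4)^2dt$, each chart carries a $C_0\varepsilon$-process for $L$. On the patch, its coefficient $b$ is bounded and $A(z)$ is Lipschitz. The matrix $A(0)$ is the restriction of $\Sigma$ to the tangent space at the center. For the $i$-th chart, choose $p_i$ with $A(0)\in\mathcal A_{p_i}$.

Consider site $j=2^{p_i}(2m+1)$ in either coordinate $\zeta=(\pm z-z_j)/\rho_j$, and put $R=1/(5\rho_j)$. The cylinder $\{\zeta\in Z_R\}$ lies in $\{|z|<1/4\}$. On it, $L/(\beta_j\rho_j^2)$ has the form required in Proposition 3.1(iii). By (6), for large $m$ the rescaled temperature is at most
$$\frac{C_0\varepsilon}{\beta_j\rho_j^2}\le C_0\delta_j\rho_j^5\mu_j^{D_j}\le\delta_j\mu_j^{D_j}R^{-4}.$$
On $Z_2$ we have $\|A(z)-A(0)\|\le C/j\le\delta_j$. The conditions $\rho_j|b|\le\delta_j$, $\|A\|\le R$ and $R\ge1/\delta_j$ also hold for large $m$.

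For each of these eight cylinders, start an *attempt* whenever none is in progress and the trajectory reaches the disc $x=-3$, $|y|\le R/2$ of the $\zeta$-coordinates. End the attempt on $\partial Z_R$. Call it *bad* if the event in Proposition 3.1(iii) occurs.

The rescaled clock runs more slowly than $t$, so an attempt that is not bad takes at least one unit of $t$. At most $T+1$ attempts therefore start by time $T$ in each cylinder, up to and including its first bad one. To reach $\bar X^1\bar X^2=0$ inside the tube, the trajectory must traverse one of the cylinders from $x=-4$ to $x=4$. This requires a bad attempt. The strong Markov property, a union bound and (9) give (11). ∎

*Proof of Theorem 2.3.* Take $r_j=r$ and $\alpha_j=\alpha$, so that $\delta_j$ and $\mu_j$ depend only on $p$. Put $\varepsilon_{2k}=2^{-k}$. Choose $\varepsilon_{2k+1}\le2^{-k}$ with $\varphi(\varepsilon_{2k+1})\le2^{-k}$. For fixed $p$,
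$$\delta_j\mu_jw_j\ge c_p\,m^{-2r-16},$$
so Propositions 4.1 and 4.2 apply.

For $2^{-k-1}<\varepsilon\le2^{-k}$, use $m=2k$. The exponent in (11) has magnitude at least $ck^{-2r-16}\varepsilon^{-\alpha}$, which proves (a).

For $\varepsilon=\varepsilon_{2k+1}$, use $m=2k+1$. The same lower bound holds. It tends to infinity and dominates $2^{-k}\varepsilon^{-\alpha}\ge\varphi(\varepsilon)\varepsilon^{-\alpha}$, which proves (b). In both cases $\log T=o(1/\varepsilon)$, as Proposition 4.2 requires. ∎

*Proof of Theorem 2.4.* Take $\varepsilon_m=2^{-m}$ and $\alpha_j=1/(2r_j)$. If $p$ and the value of $r_j$ are held fixed, then for all large $m$,
$$\delta_j\ge j^{-1/2},\qquad \delta_j\mu_jw_j\ge2^{-m\alpha_j/2},\qquad m\alpha_j\ge\sqrt m,\qquad \sup_{\varepsilon\le2^{-m}}\varphi(\varepsilon)\le\alpha_j/4.$$
For each $p$, let $r_j\ge p+4$ tend to infinity with $m$ so slowly that these inequalities still hold for large $m$. Then $r_j\to\infty$ as $j\to\infty$. By Proposition 4.1, $L$ is $C^\infty$ and $\Gamma_1$ is a great circle.

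For $2^{-m-1}<\varepsilon\le2^{-m}$, the exponent in (11) has magnitude at least $2^{m\alpha_j/2}\ge2^{\sqrt m/2}$. On the other hand, $\log T=\varepsilon^{-\varphi(\varepsilon)}\le2^{(m+1)\alpha_j/4}$. Hence (11) tends to zero. ∎

## 5 CONCLUSION

The nondegeneracy assumption in the fast equilibrium theorem cannot be waived on a finite set, even with one basin, no saddles and elliptic noise. For $C^4$ losses in dimension at least six and smooth noise of constant trace, what survives is the bound $e^{o(1/\sqrt{\eta\lambda})}$, and this bound is optimal.

Our results concern the SDE, and our losses are constructed directly rather than from a particular architecture. We have not shown that the exponent $(d-1)/r$ is optimal when $d-1<r$. Whether real analytic losses with elliptic noise always mix within a basin in polynomial time is a natural next question.

## A PROOF OF PROPOSITION 3.1(iii)

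Fix $A\in\mathcal A$. It suffices to find $\delta$ for this $A$. Indeed, finitely many of the resulting $\delta/2$-neighborhoods cover $\mathcal A$, and we may take the smallest of their radii. Constants below do not depend on $D$, $R$ or $\tau$.

### A.1 TWO SELF-SIMILAR FUNCTIONS

The first function, $U_D$, measures progress along the curve. Let $0\le S\le1$ be smooth, with $S(x)=0$ for $x\le-1/2$ and $S(x)=1$ for $x\ge1/2$. Choose $C^2$ functions $U_1$ and $U^\flat$ on $\mathbb R^n$ with the following values.

| Near | $U_1$ | $U^\flat$ |
|---|---|---|
| the closure of $\mathbb R^n\setminus\mathbb B$ | $u_0(x)+N_1S(x)$ | $MS(x)$ |
| the child $\mathbb B_i$ | $c_i+u_0(x_i)$ | $i-1+S(x_i)$ |
| the $i$-th pipe, $0\le i\le M$ | $u\circ\Phi$ | $i$ |

These prescriptions agree on overlaps of small enough neighborhoods, because near the ends of a pipe $\Phi$ is orthogonal projection and $S$ is constant. A partition of unity therefore provides the two functions.

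Set $N_0=0$, $N_D=N_1+MN_{D-1}$ and $U_0=u_0(x)$. Define
$$U_D=\begin{cases}U_1+N_{D-1}U^\flat&\text{outside the children},\\ c_i+(i-1)N_{D-1}+U_{D-1}(\zeta_i)&\text{in }\mathbb B_i.\end{cases}$$
By induction, $U_D=u_0(x)+N_DS(x)$ near and outside $\partial\mathbb B$. The two formulas thus agree near $\partial\mathbb B_i$, and $U_D$ is $C^2$. Also,

$$M^D\le N_D\le CM^D\qquad(D\ge1). \tag{12}$$

The second function, $V_D$, penalizes departures from the curve. Let $E_0=1$. Let $E_1>0$ be smooth, equal to $1$ near and outside $\partial\mathbb B$, and equal to $\mu$ near the children. Define $E_D$ by the recursion (7).

Take a nondecreasing $C^2$ function $\psi$ with $\psi(v)=(v-1)_+^4$ for $v\le3/2$ and $\psi(v)=1$ for $v\ge2$. For small $l\in(0,1)$, put
$$V_D=\Lambda_D\,\psi\big(\Lambda_D/(lE_D)\big).$$
Then $V_D$ also satisfies the recursion (7).

Let $\Omega$ be $Z_2$ with the interiors of the children removed. Write $v=\Lambda_1/(lE_1)$ and $m=\min\{(v-1)_+,1\}$. Fix $l$ so small that the following hold on $Z_2\cap\{v\le2\}$, for some $c_0>0$:

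- $\nabla\Lambda_1\cdot\nabla U_1=0$ and $A:\nabla^2U_1\le-4c_0$;
- $U^\flat$ is locally constant at points of $\Omega$;
- $\nabla\Lambda_1\cdot\nabla v>0$ off $\mathcal C$.

The first two follow from the table and Lemma 3.2. For the third, note that
$$lE_1\,\nabla\Lambda_1\cdot\nabla v=|\nabla\Lambda_1|^2-\Lambda_1\nabla\Lambda_1\cdot\nabla\log E_1,$$
and that $\Lambda_1\le C|\nabla\Lambda_1|^2$ on $Z_2$ by Proposition 3.1(i).

Since $\nabla\Lambda_1\cdot\nabla V_1=\psi(v)|\nabla\Lambda_1|^2+\Lambda_1\psi'(v)\nabla\Lambda_1\cdot\nabla v$, we have on $Z_2$

$$\nabla\Lambda_1\cdot\nabla V_1\ge cm^3,\qquad|\nabla V_1|\le Cm^3,\qquad\|\nabla^2V_1\|\le Cm^2. \tag{13}$$

### A.2 THE SUPERMARTINGALE

**Lemma A.1.** *For sufficiently small $\kappa$ and $\delta$, the following holds. If $\tau\le\delta\mu^D$, $|b_s|\le\delta$ and $\|A_s-A\|\le\delta$, then*
$$\exp\big(\kappa(U_D+V_D/\tau)\big)$$
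*has nonpositive drift along a $\tau$-process for $\Lambda_D$ in $Z_2$.*

*Proof.* This is a pointwise inequality. Pass repeatedly to the coordinate of the child containing the point. Stop when the point lies in $\Omega$ or the remaining depth is one. Suppose this takes $k\le D-1$ steps.

By (6), the temperature bound becomes $\tau'=\tau\mu^{-k}$, and the conditions on $b_s$ and $A_s$ persist. Up to a constant factor, our function is now
$$e^W,\qquad W=\kappa(U+V_1/\tau'),\qquad U=U_1+NU^\flat,\qquad N=N_{D-k-1}.$$
Either the point lies in $\Omega$ or $N=0$. By (12) and $M\le1/\mu$,

$$(1+N)\tau'\le C\tau\mu^{-D}\le C\delta. \tag{14}$$

Write $\mathcal D=\frac12A_s:\nabla^2+b_s\cdot\nabla$. The drift of $e^W$, divided by $\kappa e^W$, is at most

$$-\nabla\Lambda_1\cdot\nabla U+h\big(\mathcal DU+C\kappa|\nabla U|^2\big)+\frac1{\tau'}\Big(-\nabla\Lambda_1\cdot\nabla V_1+h\,\mathcal DV_1+C\kappa|\nabla V_1|^2\Big), \tag{15}$$

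where we used $h\le\tau'$. For small $\kappa$, (13) bounds the last bracket by $-cm^3/2+Chm^2$.

Suppose $v\le2$. The first term of (15) vanishes, and the second is at most $-c_0h$ when $\kappa$ and $\delta$ are small. Maximizing over $m$ bounds the third by $Ch^3/\tau'\le Ch\tau'$. The sum is negative for small $\delta$, by (14).

Suppose $v>2$. Then $m=1$, and the third term is at most $-c/(4\tau')$ for small $\delta$. The first two are at most $C(1+N)+C\tau'(1+N)^2\le C\delta/\tau'$. The sum is again negative. ∎

### A.3 THE CROSSING PROBABILITY

We first show that the process descends to the axis before meeting the barrier. In the region $-4<x<-2$, $|y|<R$, the loss depends only on $|y|$, and its radial derivative is at least $|y|$. There the drift of $x$ has magnitude at most $\tau\delta$, and the drift of $|y|^2$ is at most $-2|y|^2+(n+2)\tau R$.

Stop at time $R$ or on leaving this region. The martingale parts of $x$ and $|y|^2$ have quadratic variation at most $4\tau R^4$. By the exponential martingale inequality, both stay within $l/10$ of zero, except with probability
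$$4\exp\big(-c/(\tau R^4)\big)\le4\exp(-cM^D).$$
On that event, $|x_s+3|\le\tau\delta R+l/10<1/2$, and Gronwall's inequality gives
$$|y_s|^2\le\tfrac14R^2e^{-2s}+(n+2)\tau R+l/5.$$
For small $\delta$, the process therefore remains in the region until time $R\ge1$, and $|y_R|^2\le2l$. At that time $V_D=0$ and $U_D=u_0(x)<0$.

From time $R$ until the process reaches $\partial Z_2$, apply Lemma A.1. On the face $x=4$ we have $U_D\ge N_D-1$ and $V_D\ge0$. On the side $|y|=2$ we have $U_D\ge-e^4$ and $V_D/\tau=2/\tau\ge M^D$. On both, $U_D+V_D/\tau\ge M^D-e^4$. By optional stopping, the probability of reaching either before the face $x=-4$ is at most $Ce^{-\kappa M^D}$.

Adding the two exceptional probabilities and decreasing $\delta$ proves (iii). ∎

## B PROOF OF THEOREM 2.5

With constant trace, (2) shows that $h_t$ is deterministic and tends to a constant $h_*\asymp\varepsilon$. It is the same function for both initial points. Thus $\bar X_t$ is a Markov process and $\Delta_t$ is nonincreasing. On the clock $du=h_t^2dt$, its generator is
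$$-h_t^{-1}\nabla L\cdot\nabla+\mathcal B,$$
where $\mathcal B$ is a smooth elliptic operator on $\mathbb S^n$ that does not depend on $\varepsilon$.

Since $\gamma_0\le C\varepsilon^{-4}$, we have $|h_t^{-1}-h_*^{-1}|\le C\varepsilon^{-4}e^{-4\varepsilon^2t}$. By Girsanov's theorem, replacing $h_t$ by $h_*$ in this generator after $t_0=\varepsilon^{-3}$ changes the law of the whole path by $o(1)$ in total variation. We make this replacement.

Let $\mathsf P_u$ be the resulting semigroup, and let $\mathsf Q_u$ be that of $\mathcal B$. Girsanov's theorem and Cauchy–Schwarz give

$$|\mathsf P_uf|^2\le e^{Cu/\varepsilon^2}\mathsf Q_u(f^2),\qquad|\mathsf Q_uf|^2\le e^{Cu/\varepsilon^2}\mathsf P_u(f^2). \tag{16}$$

We also use the standard Gaussian bounds for elliptic operators (Aronson, 1967). The density of $\mathsf Q_u(\xi,\cdot)$ at $\xi'$ is at least $c\exp(-C\operatorname{dist}(\xi,\xi')^2/u)$ for $u\le1$, and it is bounded above for $u=1$.

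The function $L$ is constant on any connected set of local minimizers, since it has only countably many local minimum values.

**Part (a).** Because $\Gamma'$ is isolated, a small sublevel component $\mathcal U\supset\Gamma'$ has no other critical point in its closure. By Lemma 2.1, trajectories started in a smaller sublevel neighborhood stay in $\mathcal U$ until $e^{c/\varepsilon}$ with probability $1-o(1)$.

On the clock $s=u/h_*$, the process is a small elliptic perturbation of gradient flow. Its action is
$$I(\omega)=\tfrac12\int|\dot\omega+\nabla L(\omega)|^2_{\Sigma^{-1}}\,ds.$$
We use two facts from Freidlin & Wentzell (2012, Chapters 5 and 6). First, nearby points can be joined with small action in short time, so the infimal action between two points is continuous. Second, for fixed $\delta>0$ and small $h_*$, the probability of staying within $\delta$ of a path $\omega$ on a fixed time interval is at least $e^{-(I(\omega)+\delta)/h_*}$. This bound is uniform over paths of bounded action.

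Call two points of $\Gamma'$ equivalent if the infimal action between them vanishes in both directions. The equivalence classes are closed. Remove the finitely many exceptional points. Each remaining component lies in one class, since a $C^1$ path in the critical set has arbitrarily small action when traversed slowly. The closure of such a component contains an exceptional point, unless the component is all of $\Gamma'$. There are thus finitely many classes, and connectedness leaves only one.

Fix $\xi_*\in\Gamma'$ and $\delta>0$. Gradient flow from $\overline{\mathcal U}$ approaches $\Gamma'$, and waiting at $\xi_*$ costs nothing. By compactness, there is one time $s_*$ in which every point of $\overline{\mathcal U}$ can be joined to $\xi_*$ with action at most $\delta$. So at time $s_*$ the process lies in the $\delta$-ball about $\xi_*$ with probability at least $e^{-2\delta/h_*}$.

Run it for a further $u$-time $\delta h_*$, and let $\nu$ be normalized volume on that ball. By (16) and the Gaussian lower bound, the transition kernel $\mathsf K$ of the whole round satisfies
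$$\mathsf K(\xi,E)\ge e^{-C\delta/\varepsilon}\,\nu(E)^2\qquad(\xi\in\overline{\mathcal U})$$
for small $\varepsilon$, with $C$ independent of $\delta$. Since $\nu(E)^2+\nu(E^c)^2\ge1/2$, any two of these laws can be coupled to agree with probability at least $\frac12e^{-C\delta/\varepsilon}$.

Repeat for $\lceil e^{2C\delta/\varepsilon}\rceil$ rounds. For small $\delta$, both copies remain in $\mathcal U$ throughout with probability $1-o(1)$. They therefore meet with probability $1-o(1)$. As $\delta$ is arbitrarily small, (a) follows.

**Part (b).** We use a path argument in the manner of Holley et al. (1989). Now $\mathcal B$ is a multiple of the spherical Laplacian, so $\mathsf P_u$ is reversible for $\pi\propto e^{-\beta L}$ with $\beta\asymp1/\varepsilon$. Every component of an open sublevel set contains a local minimizer, and hence contains $\Gamma_1$. All open sublevel sets are therefore connected.

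Cover the sphere by $N\le C\varepsilon^{-n}$ balls of radius $\varepsilon$, and let $B_1,\dots,B_N$ be their doubles. The density of $\pi$ varies by a bounded factor on each. Write $f_i$ for the $\pi$-mean of $f$ on $B_i$, and put $\mathcal E=\int|\nabla f|^2d\pi$. The Poincaré inequality on a ball gives
$$\int_{B_i}|f-f_i|^2d\pi\le C\mathcal E.$$
It follows that $|f_i-f_k|^2\le C\mathcal E/\pi(B_i)$ whenever the two original balls meet.

Any two centers are joined by a path on which $L$ exceeds the larger endpoint value by less than $\varepsilon$. Thus any $B_i$ and $B_k$ are joined by a chain of at most $N$ adjacent balls, each of mass at least $c\min\{\pi(B_i),\pi(B_k)\}$. Consequently,
$$\pi(B_i)\pi(B_k)|f_i-f_k|^2\le CN^2\mathcal E.$$
Summing over $i$ and $k$ yields $\operatorname{Var}_\pi f\le CN^4\mathcal E$. The spectral gap is therefore at least $c\varepsilon^{4n}$.

By (16) and the upper bound on the density of $\mathsf Q_1$, we have $\|\mathsf P_1f\|_\infty\le e^{C/\varepsilon^2}\|f\|_{L^2(\pi)}$. Hence
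$$\sup_\xi\|\mathsf P_{u+1}(\xi,\cdot)-\pi\|_{TV}\le\exp\big(C\varepsilon^{-2}-cu\,\varepsilon^{4n}\big).$$
This tends to zero for $u=\varepsilon^{-4n-3}$. The corresponding time $t$ is at most $t_0+C\varepsilon^{-4n-5}$, which is less than $(\eta\lambda)^{-2d-1}$ for small $\varepsilon$. ∎
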